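# A Truthful-in-Expectation Social Law Auction from Any Solver, with Small Additive Loss and Subpolynomially Many Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The profit-optimal auction of Wu, Huang and Wang for Social Law Synthesis is truthful because it solves an $FP^{NP}$-complete allocation problem exactly. We show how to do without exact solving. Suppose that $k$ agents have independent, regular unit costs with bounded virtual costs. For every fixed $\varepsilon>0$, we turn an arbitrary solver into a randomized auction that calls it $\exp(O(\sqrt{\log k}))=k^{o(1)}$ times, payments included. Truthful bidding is exactly a dominant strategy for risk-neutral agents, and it never yields negative utility. The expected profit is at least the solver's expected objective value minus $\varepsilon H$, where $H$ is the total feature weight plus the largest possible total virtual cost. The features are arbitrary, so adding or removing one restriction may destroy the whole value of a law. A variant selects only laws returned by the solver and is approximately truthful at every bid profile. The main tool is an entropy inequality for resampling processes.

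## 1 Introduction

A social law coordinates a multi-agent system by forbidding some of its actions [1, 2]. When the costs of these restrictions are private, the designer has to buy them. Wu, Huang and Wang [4] formulate this task as a multi-unit procurement auction whose valuation is a weighted set of formulas of Alternating-time Temporal Logic (ATL). Their mechanism selects a law that maximizes value minus virtual cost. They prove that it is truthful and profit-optimal, and that computing it is $FP^{NP}$-complete. They leave approximate mechanisms for large systems to future work.

For a large system, one would use a heuristic or stop an integer-programming solver at a time limit. Three obstacles then arise.

1. *Loss of monotonicity.* An inexact solver may restrict an agent more when its bid rises. No payment rule makes such an allocation truthful.
2. *No free disposal.* ATL formulas can be falsified both by adding restrictions and by removing them. Correcting the allocation of one agent may therefore forfeit the entire value.
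3. *Interference.* One can correct the solver's input instead of its output. But the correction for one agent depends on the other bids, so it creates new violations for other agents.

We overcome these obstacles for independent, regular costs with bounded virtual costs. Our contributions are the following.

1. For fixed $\varepsilon$, any solver yields an ex post individually rational auction that is exactly truthful in expectation, in dominant strategies. It makes $k^{o(1)}$ solver calls, and its additive loss is an $\varepsilon$ fraction of the scale $H$ of the objective (Theorem 1).
2. If only laws returned by the solver may be selected, the same bounds hold with approximate truthfulness at every bid profile (Theorem 2).
3. We prove an amplification lemma. It reduces the probability of a noticeable monotonicity violation from $e^{-L}$ to $e^{-\Omega(L^2)}$, at the price of a slightly larger tolerance and $e^{O(L)}\log^2k$ calls (Lemma 8).

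These results are asymptotic in $k$. The dependence on $\varepsilon$ is doubly exponential, and we do not claim that the constants are practical.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results and the mechanism. Section 5 constructs its allocation rule. The proofs are in Appendix B.

## 2 Related Work

Social laws were introduced by Shoham and Tennenholtz [1], expressed in ATL by van der Hoek, Roberts and Wooldridge [2], and given costs and values by Ågotnes and Wooldridge [3]. We use the model of [4], which builds on Myerson [5] and on Archer and Tardos [6].

We do not rely on the integer program of [4]. Its constraints for "until" impose the fixed-point equation but do not select the least solution. For example, at a single looping state where $p$ holds and $p'$ fails, they allow $\langle\!\langle\rangle\!\rangle\,p\,\mathcal U\,p'$ to be marked true.

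The closest earlier result is that of Hartline and Lucier [7]. They turn any single-parameter algorithm into a *Bayesian* incentive compatible mechanism, in time polynomial in the number of agents and in the inverse of the additive loss. Extensions to multi-dimensional types appear in [8, 9, 10]. Gershkov et al. [11] show that Bayesian and dominant-strategy implementation are equivalent for independent, linear, one-dimensional types, but their argument does not give an efficient transformation. Deng et al. [12] obtain truthful procurement auctions from particular algorithms for submodular valuations.

For general dominant-strategy reductions, several lower bounds are known. Chawla, Immorlica and Lucier [13] rule out preserving worst-case approximation ratios. Gergatsouli, Lucier and Tzamos [14] rule out preserving expected welfare by maximal-in-distributional-range mechanisms, and they conjecture the same for all dominant-strategy mechanisms. See [15, 16] for further lower bounds.

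The conjecture in [14] concerns multiplicative guarantees under an unknown feasibility constraint, and we do not settle it. Our loss is additive, and our exact truthfulness uses the fact that every social law is admissible. To our knowledge, a dominant-strategy reduction with subpolynomially many calls for arbitrary bounded valuations was not known.

We borrow several ideas.

- Replacing bids by surrogates with the same distribution comes from [7, 8, 9]. Mixing in a strictly monotone rule comes from [7].
- Computing payments from one run on perturbed bids is due to Babaioff, Kleinberg and Slivkins [17].
- Our risk scores are in the spirit of smooth sensitivity [18].
- Lemma 6 uses standard entropy and variance identities for Markov semigroups [19], followed by the usual passage from an entropy bound to a tail bound [20].

## 3 Preliminaries

**Social laws:** A concurrent game structure has agents $1,\dots,k$, with $k\ge2$, a finite state set $Q$, and finite nonempty action sets $Act_i(q)$. A social law $\eta$ forbids a proper subset $\eta_i(q)$ of each $Act_i(q)$. Put
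$$R_i(\eta)=\sum_q|\eta_i(q)|,\qquad N_i=\sum_q(|Act_i(q)|-1).$$
Thus $N_i$ is the largest possible value of $R_i$. We assume $N_i\ge1$, since other agents can be ignored.

**Valuation:** A feature set consists of ATL formulas with nonnegative weights of total $C$. The value $v(\eta)$ is the weight of the formulas that hold at the initial state once the forbidden actions are deleted. We use only the bound $0\le v\le C$.

**Costs:** Agent $i$ incurs cost $x_iR_i(\eta)$, where $x_i$ is private. Costs and bids lie in $[0,\omega_i]$. The costs are independent, with known distribution functions $F_i$ and positive densities $f_i$. The virtual cost is $\lambda_i(x_i)=x_i+F_i(x_i)/f_i(x_i)$. Throughout, we assume that $\lambda_i$ is nondecreasing and that $\Lambda_i=\lambda_i(\omega_i)$ is finite. The objective of [4] and its scale are
$$g(\eta,x)=v(\eta)-\sum_i\lambda_i(x_i)R_i(\eta),\qquad H=C+\sum_i\Lambda_iN_i .$$

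**Mechanisms:** A mechanism maps bids to a random law and random payments. Its profit is the value of the law minus the payments.

It is *truthful in expectation* if, for all bids of the others, reporting the true cost maximizes an agent's expected payment minus cost. This expectation is over the mechanism's coins only. It is *ex post individually rational* if a truthful agent's utility is nonnegative for all bids of the others and all coin outcomes.

Every Bayesian incentive compatible, interim individually rational mechanism has expected profit at most $\mathbb E\,g(\eta,x)$, where $\eta$ is the law it selects. The best such mechanism earns $\mathrm{OPT}=\mathbb E\max_\eta g(\eta,x)$ [4, 5].

**Solvers:** A solver $\mathcal A$ is any algorithm that maps bid profiles to laws. It may be randomized, with fresh coins at each call. Its quality is
$$G(\mathcal A)=\mathbb E\,g(\mathcal A(x),x).$$
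We count calls to $\mathcal A$, and we assume exact real arithmetic and access to each $F_i^{-1}$.

## 4 Mechanism Design

### 4.1 Truthful mechanisms from arbitrary solvers

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon\le\exp(\mathrm{poly}(1/\varepsilon))$ with the following property. Under the assumptions of Section 3, for every solver $\mathcal A$, Algorithm 1 makes at most $\exp(C_\varepsilon\sqrt{\ln k})$ calls to $\mathcal A$ on every bid profile, and:*

1. *it is truthful in expectation;*
2. *it is ex post individually rational;*
3. *under the prior, the distribution of its law is within total variation distance $\varepsilon$ of that of $\mathcal A(x)$;*
4. *its expected payment to each agent $i$ is at most $\mathbb E[\lambda_i(x_i)R_i(\mathcal A(x))]+\varepsilon\Lambda_iN_i$.*

*In particular, its expected profit is at least $G(\mathcal A)-\varepsilon H$.*

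The mechanism reads neither the features nor the transition function. With probability $\varepsilon/3$ it selects a law without consulting the solver. If the solver enforces hard constraints, that branch can be omitted.

**Theorem 2.** *Under the same assumptions, a variant of Algorithm 1 always selects a law returned by $\mathcal A$. It satisfies the call bound, items 2–4 and the profit bound of Theorem 1. At every bid profile, agent $i$ gains at most $\varepsilon\omega_iN_i$ in expectation by misreporting.*

**Corollary 3.** *Under the same assumptions, if the solver's expected optimality gap is at most $\Gamma$, then Algorithm 1 earns at least $\mathrm{OPT}-\Gamma-\varepsilon H$. If the solver is the allocation function of a Bayesian incentive compatible, interim individually rational mechanism, then Algorithm 1 earns at least that mechanism's expected profit minus $\varepsilon H$.*

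Optimizing over a list of laws collected before the bids arrive would not give these results. Appendix A shows that such a list may need exponential length.

### 4.2 Allocation rules and their defects

**Bid classes:** Fix $m\ge2$ and let $z_i(a)=F_i^{-1}(a/m)$. A bid has class $a\in[m]$ if it lies in $(z_i(a-1),z_i(a)]$, and the bid $0$ has class $1$. Under the prior, the class profile $t$ is uniform on $\Omega=[m]^k$. Unless stated otherwise, expectations over $\Omega$ are uniform.

**Rules:** A rule $M$ is a randomized map from $\Omega$ to laws. The rule $M_{\mathcal A}$ samples costs from the prior conditioned on the given classes and then calls $\mathcal A$. Define
$$r_i^M(t)=\frac{\mathbb E\,R_i(M(t))}{N_i},\qquad w_i(a)=\frac{\mathbb E[\lambda_i\mid\text{class }a]}{\Lambda_i},\qquad K_i(M)=\mathbb E[w_i(t_i)r_i^M(t)].$$
Both $r_i^M$ and $w_i$ take values in $[0,1]$, and $w_i$ is nondecreasing.

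A rule $M'$ is *$\delta$-close* to $M$ if two conditions hold:

- For uniform $t$, the distributions of $M'(t)$ and $M(t)$ are within total variation distance $\delta$.
- $K_i(M')\le K_i(M)+\delta$ for every $i$.

These errors add along a sequence of rules.

**Defects:** For $y\in\mathbb R^m$, let $d(y)=\max_{a\le b}(y_b-y_a)$. This function is nonnegative and convex, and it vanishes exactly on nonincreasing vectors. Changing every entry by at most $\delta$ changes it by at most $2\delta$. The defect of agent $i$ is
$$D_i^M(t_{-i})=d\big(r_i^M(\cdot,t_{-i})\big).$$

**Theorem 4.** *Let $m\ge2$ and $\theta\in(0,1)$. From any rule $M$ one can construct a $\theta$-close rule $M^*$ such that $D_i^{M^*}(t_{-i})\le\theta$ for all $i$ and all $t_{-i}$. It always outputs a law returned by $M$, and the number of its calls to $M$ is at most*
$$\exp\Big(e^{\mathrm{poly}(m/\theta)}+\mathrm{poly}(m/\theta)\sqrt{\ln k}\Big).$$

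### 4.3 The auction

A *$\beta$-set* contains each agent independently with probability $\beta$. A *$\beta$-perturbation* of $t$ replaces the coordinates in a $\beta$-set by fresh uniform classes.

> **Algorithm 1 (Auction).** Set $m=\lceil3/\varepsilon\rceil$ and $\theta=\varepsilon/(3m)$. Obtain $M^*$ from $M_{\mathcal A}$ by Theorem 4.
>
> 1. Compute the class profile $t$ of the bids, and draw a $\theta$-perturbation $s$ of $t$.
> 2. With probability $\varepsilon/3$, draw $l\in[m]$ uniformly. Select a law $\eta$ with $R_i(\eta)=N_i$ if $s_i\le l$, and $R_i(\eta)=0$ otherwise. With the remaining probability, select $\eta=M^*(s)$.
> 3. With $P(a,b)=(1-\theta)\mathbf 1[a=b]+\theta/m$, pay agent $i$
> $$R_i(\eta)\Big(z_i(t_i)+\sum_{b>t_i}\big(z_i(b)-z_i(b-1)\big)\frac{P(b,s_i)}{P(t_i,s_i)}\Big).$$

## 5 Computation

We construct $M^*$ in three phases. Sorting makes each agent's defect small on average. Selective resampling then makes large defects so rare that a union bound over the agents applies. Finally, the bids are discarded near the remaining exceptional profiles.

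Write $M^\beta$ for the rule that runs $M$ on a $\beta$-perturbation of its input, and $M^{\beta\beta}$ for $(M^\beta)^\beta$. The definition of closeness gives the following fact.

**(F)** Suppose that $M'$ maps $t$ to a random $s$ and returns $M(s)$. Suppose also that, for uniform $t$, the profile $s$ is uniform and $\Pr[s_i\ne t_i]\le\delta$ for all $i$. Then $M'$ is $\delta$-close to $M$.

### 5.1 Reducing the average defect

For a set $J$ of agents and $i\in J$, define the *blurred curve* $B_i(J,t)\in[0,1]^m$ by
$$B_i(J,t)_a=\mathbb E_y\big[r_i^M(y)\mid y_{-J}=t_{-J},\ y_i=a\big].$$
It does not depend on $t_J$. Let $\mathbb E_{J\ni i}$ denote expectation over a $\beta$-set conditioned to contain $i$. Conditioning on whether coordinate $i$ is perturbed gives
$$r_i^{M^\beta}(b,t_{-i})-r_i^{M^\beta}(a,t_{-i})=(1-\beta)\,\mathbb E_{J\ni i}\big[B_i(J,t)_b-B_i(J,t)_a\big].\tag{1}$$

All blurred curves for $J$ can be estimated together. Run $M$ once on a profile $y$ with $y_{-J}=t_{-J}$ and fresh uniform $y_J$. Then
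$$m\,\mathbf 1[y_i=a]\,R_i(M(y))/N_i\in[0,m]\tag{2}$$
is an unbiased estimate of $B_i(J,t)_a$ for every $i\in J$ and every $a$.

> **Algorithm 2 (Sorting round).** On input $t$:
>
> 1. Draw a $\beta$-set $J$. Estimate its blurred curves by averaging independent samples of (2).
> 2. For each $i\in J$, choose a permutation $\pi_i$ such that the estimated entries at $\pi_i(1),\dots,\pi_i(m)$ are nonincreasing. Replace $t_i$ by $\pi_i(t_i)$.
> 3. Run $M$ on the resulting profile.

**Lemma 5.** *For $\beta,p\in(0,1)$, every rule $M$ has a $2\beta$-close rule $M'$ with $\mathbb E D_i^{M'}\le p$ for all $i$. It makes at most $\exp(\mathrm{poly}(m/(\beta p)))$ calls to $M$.*

This bound does not depend on $k$, but it is too large to use with $p$ of order $1/k$.

### 5.2 Stability of resampling

A *resampling step* is given by a set $J$ and rates $\tau_j(s)>0$ for $j\in J$, which depend only on $s_{-J}$. It independently replaces each $s_j$, $j\in J$, by a fresh uniform class with probability $1-e^{-\tau_j(s)}$. Such a step preserves the uniform distribution.

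A *schedule* $S$ is a finite sequence of resampling steps. For $\varphi:\Omega\to[0,1]$, let $S\varphi(t)$ be the expected final value of $\varphi$ when the schedule starts at $t$.

**Lemma 6.** *Suppose that two schedules $S,S'$ use the same sets, and that corresponding rates always satisfy $|\ln\tau_j-\ln\tau'_j|\le\zeta$. Then, for every $\varphi:\Omega\to[0,1]$ and every $f\ge0$ with $\mathbb Ef=1$,*
$$\big|\mathbb E[f\,(S\varphi-S'\varphi)]\big|\le\zeta\sqrt{\mathbb E[f\ln f]}.\tag{3}$$
*Consequently, $Z=S\varphi-S'\varphi$ satisfies $\Pr_t[|Z(t)|>\beta]\le2e^{-\beta^2/\zeta^2}$ for every $\beta>0$. Both conclusions also hold if $Z$ is averaged over a distribution on such pairs of schedules.*

Neither the number of agents nor the length of the schedule appears in the bound. Thus one bid may slightly influence the rates of all other agents and still have little effect, except at very rare profiles.

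### 5.3 Making large defects rare

Fix a rule $M$, a tolerance $\kappa\ge0$ and $\beta\in(0,1/4]$. Put $\ell=\ln(m/\beta)$, take $L\ge8\ell$, and set
$$p=e^{-L},\qquad\gamma=8\ell/L\le1,\qquad\zeta=16\ell^2/L.$$
For $i\in J$, define the *risk*
$$h_i(J,s)=\mathbb E_y\big[(d(B_i(J,y))-\kappa)^+\big]\in[0,1],$$
where $y$ is a $\beta$-perturbation of $s$. Let $\bar h_i(s)=\mathbb E_{J\ni i}\,h_i(J,s)$.

**Lemma 7.**

1. *The risk $h_i(J,s)$ does not depend on $s_J$, and $\mathbb E_s h_i(J,s)\le\mathbb E(D_i^M-\kappa)^+$.*
2. *If $s,s'$ differ in one coordinate, then $h_i(J,s)\le(m/\beta)\,h_i(J,s')$.*
3. *For every $s$, $D_i^{M^{\beta\beta}}(s_{-i})\le\kappa+\bar h_i(s)$.*
4. *From $J$ and $s_{-J}$, using $e^{O(L)}\log^2k$ calls to $M$, one can compute estimates $\hat h_i\ge0$ for $i\in J$. With probability at least $1-p^3$, all of them are within $p/2$ of $h_i(J,s)$.*

We make the rule forget the bids of agents at risk. The resampling rate is a small power of the risk, so a single bid can change it only slightly.

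> **Algorithm 3 (Selective resampling).** Let $T=\lceil2/\beta^2\rceil$. On input $t$, set $s=t$ and draw $n\in\{0,\dots,T-1\}$ uniformly.
>
> 1. Repeat $n$ times: draw a $\beta$-set $J$, compute the estimates $\hat h_j$ of $h_j(J,s)$, and perform the resampling step with rates $(\hat h_j+2p)^\gamma$.
> 2. Return $M^{\beta\beta}(s)$.

**Lemma 8 (Amplification).** *Suppose that $\mathbb E(D_i^M-\kappa)^+\le e^{-L}$ for all $i$. Then Algorithm 3 defines a $4\beta$-close rule $M'$ that makes $e^{O(L)}\log^2k$ calls to $M$ and satisfies, for all $i$,*
$$\Pr\big[D_i^{M'}>\kappa+5\beta\big]\le2m\exp\Big(-\frac{\beta^2L^2}{256\,\ell^4}\Big).$$

### 5.4 Removing the exceptional profiles

Define the *overall risk* $h(t)=\mathbb E_J\max_{i\in J}h_i(J,t)$, where $J$ is a $\beta$-set and an empty maximum is $0$.

> **Algorithm 4 (Cut-off).** On input $t$, compute an estimate $\hat h\ge0$ that is within $p$ of $h(t)$ with probability at least $1-\beta$. With probability $\min\{1,(\hat h+2p)^\gamma\}$, discard $t$ and run $M$ on a fresh uniform profile. Otherwise return $M^{\beta\beta}(t)$.

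**Lemma 9.** *Suppose that $L\ge16\ell^2/\beta^2$ and that $\mathbb E(D_i^M-\kappa)^+\le e^{-L}/k$ for all $i$. Then Algorithm 4 defines a $4\beta$-close rule whose defects are at most $\kappa+4\beta$ everywhere. It makes $e^{O(L)}\log^2k$ calls to $M$.*

Theorem 4 follows by applying Lemma 5 once, Lemma 8 repeatedly, and Lemma 9 once. The last amplification needs only $L=O(\sqrt{\log k})$, which determines the number of calls.

## 6 Conclusion

For independent, regular costs with bounded virtual costs, truthful social law synthesis does not need an exact solver. At any fixed accuracy, subpolynomially many calls to an arbitrary solver give a truthful-in-expectation auction with additive loss $\varepsilon H$. The proof uses only that the valuation is bounded. It therefore applies to any such single-parameter procurement problem in which every quantity vector is admissible.

Three questions remain open here. Can the number of calls be made polylogarithmic in $k$? How far can the dependence on $\varepsilon$ be reduced? Can Theorem 2 be made exactly truthful with polynomially many calls?

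## Appendix A. An Example for the Problem Setting

Let $k$ be even, let every $N_i$ equal $1$, and let the costs be uniform on $[0,1]$, so that $\lambda_i(x_i)=2x_i$. A law is worth $C=k$ if it restricts at least half of the agents, and $0$ otherwise. Thus $H=3k$. The solver that restricts the cheaper half has $G(\mathcal A)\ge(3k-1)/4$.

Every fixed law has expected objective at most $k/2$. By Hoeffding's lemma, the best of $n$ laws chosen before the bids has expected objective at most $k/2+\sqrt{2k\ln n}$. Coming within $H/24$ of the solver in this way therefore requires $n=2^{\Omega(k)}$.

## Appendix B. Proofs of the Results

### Proof of Theorems 1 and 2 and Corollary 3

We assume Theorem 4, which is proved at the end of this appendix.

*Monotonicity.* Let $M_1$ be the rule in step 2 of Algorithm 1. In its first branch, class $a$ receives normalized expected quantity $(m-a+1)/m$. Hence, for $a<b$,
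$$r_i^{M_1}(b,s_{-i})-r_i^{M_1}(a,s_{-i})\le\theta-\frac{\varepsilon}{3m}=0.$$
By (1), the final rule $M_2=M_1^\theta$ also has defect zero.

*Incentives.* Fix the other bids, and let $\rho(y)$ be agent $i$'s expected number of restrictions when it bids $y$. The coordinates are perturbed independently, and step 2 sees only $s$. Therefore
$$\mathbb E\Big[R_i(\eta)\frac{P(b,s_i)}{P(t_i,s_i)}\Big]=N_i\,r_i^{M_2}(b,t_{-i}).$$
The expected payment for bid $y$ is thus $y\rho(y)+\int_y^{\omega_i}\rho(u)\,du$. At true cost $x_i$, the utility of bidding $x_i$ exceeds that of bidding $y$ by
$$\int_{x_i}^{y}(\rho(u)-\rho(y))\,du.\tag{4}$$
This is nonnegative because $\rho$ is nonincreasing. A truthful agent's realized payment is at least $z_i(t_i)R_i(\eta)\ge x_iR_i(\eta)$. This proves items 1 and 2.

*Profit.* By Theorem 4 and (F), the rule $M_2$ is $(2\theta+\varepsilon/3)$-close to $M_{\mathcal A}$. This gives item 3.

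Changing the order of integration shows that the expected payment to agent $i$ is
$$\mathbb E[\lambda_i(x_i)R_i(\eta)]=\Lambda_iN_iK_i(M_2).$$
The oscillations of $\lambda_i$ on the $m$ equally likely classes sum to at most $\Lambda_i$. Hence
$$\Lambda_iN_iK_i(M_{\mathcal A})\le\mathbb E[\lambda_i(x_i)R_i(\mathcal A(x))]+\Lambda_iN_i/m.$$
Since $2\theta+\varepsilon/3+1/m\le\varepsilon$, item 4 follows. By item 3 the expected value falls by at most $\varepsilon C$, which gives the profit bound. The auction runs $M^*$ at most once, which gives the call bound.

*Theorem 2.* Take $M_1=M^*$. By (1), the defects of $M_2$ are at most $\theta$. So (4) is at least $-\theta\omega_iN_i$. The other arguments do not use monotonicity.

*Corollary 3.* This follows from the profit bound and the facts about Bayesian mechanisms in Section 3. ∎

### Proof of Lemma 5

Let $T=\lceil2m^2/(\beta p)\rceil$, and use $4m^4T^2$ samples in each sorting round. Each estimated entry then has expected absolute error at most $1/(2mT)$. So the largest error $e_i$ in agent $i$'s curve has expectation at most $1/(2T)$.

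Let $M^+$ be the result of one round applied to $M$. Condition on $J$, on $t_{-J}$ and on the estimation coins. The permutations are then fixed, while $t_J$ is still uniform. Hence the profile passed to $M$ is uniform, and $M^+$ has the same output distribution as $M$.

Let $w:[m]\to[0,1]$ have consecutive increments at least $\Delta\ge0$, and put $K_i^w(M)=\mathbb E[w(t_i)r_i^M(t)]$. Given a set $J$ that does not contain $i$, the round leaves this expectation unchanged.

If $i\in J$, write $B=B_i(J,t)$. Under the conditioning above, the other coordinates in $J$ remain independent and uniform after being permuted. So the round replaces $\frac1m\sum_aw(a)B_a$ by $\frac1m\sum_aw(a)B_{\pi_i(a)}$.

By the rearrangement inequality, $\pi_i$ minimizes the corresponding sum for the estimated curve. Compare it with the transposition of a pair that attains $d(B)$. This gives
$$\frac1m\sum_aw(a)B_{\pi_i(a)}\le\frac1m\sum_aw(a)B_a-\frac\Delta m\,d(B)+2e_i.$$
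Consequently,
$$K_i^w(M)-K_i^w(M^+)\ge\beta\Big(\frac\Delta m\,\mathbb E_t\mathbb E_{J\ni i}\,d(B_i(J,t))-\frac1T\Big).\tag{5}$$

Let $M_0=M$ and $M_{n+1}=M_n^+$. Let $M'$ choose $n\in\{0,\dots,T-1\}$ uniformly and run $M_n^\beta$.

Apply (5) with $w(a)=a/m$ and $\Delta=1/m$, and sum over the $T$ rounds. The left sides sum to at most $1$. Together with (1) and convexity, this gives
$$\mathbb E D_i^{M'}\le m^2\Big(\frac1{\beta T}+\frac1T\Big)\le p.$$

Applying (5) with $w=w_i$ and $\Delta=0$ gives $K_i(M_n)\le K_i(M)+\beta$. By (F), $M'$ is $2\beta$-close to $M$. It makes at most $(1+4m^4T^2)^T$ calls. ∎

### Proof of Lemma 6

By continuity we may assume $f>0$. For $\sigma\in[0,1]$, let $S_\sigma$ be the schedule with rates $\tau^\sigma=\tau^{1-\sigma}(\tau')^\sigma$. Then $|\partial_\sigma\tau^\sigma|\le\zeta\tau^\sigma$.

A resampling step is one unit of time of a continuous-time Markov chain. This chain jumps from $s$ to $s'$ at rate $\tau_j^\sigma(s)/m$ when the two profiles differ exactly in a coordinate $j\in J$. The jump rates are symmetric in $s$ and $s'$, because $\tau_j^\sigma$ does not depend on $s_J$.

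Fix $\sigma$ and concatenate the steps. Let $q_u(s,s')$ be the jump rates at time $u$, and let $\mathcal L_u$ be the generator. Let $f_u$ be the density at time $u$ when the initial density is $f$. Let $\varphi_u(s)$ be the expected final value of $\varphi$, given state $s$ at time $u$. Then
$$\partial_uf_u=\mathcal L_uf_u,\qquad\partial_u\varphi_u=-\mathcal L_u\varphi_u.$$

For a function $\Phi$ of ordered pairs, write
$$\langle\Phi\rangle_u=|\Omega|^{-1}\sum_{s,s'}q_u(s,s')\Phi(s,s').$$
Also write $\nabla\psi=\psi(s')-\psi(s)$ and $\bar f_u=(f_u(s)+f_u(s'))/2$. Symmetry of the rates gives
$$\partial_u\mathbb E[f_u\ln f_u]=-\tfrac12\langle\nabla f_u\nabla\ln f_u\rangle_u,$$
$$\partial_u\mathbb E[f_u\varphi_u^2]=\mathbb E\big[f_u\,(\mathcal L_u(\varphi_u^2)-2\varphi_u\mathcal L_u\varphi_u)\big]=\langle\bar f_u(\nabla\varphi_u)^2\rangle_u.$$
Entropy is nonnegative and $0\le\varphi\le1$. Integrating over the whole schedule therefore gives
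$$\int\langle\nabla f_u\nabla\ln f_u\rangle_u\,du\le2\,\mathbb E[f\ln f],\qquad\int\langle\bar f_u(\nabla\varphi_u)^2\rangle_u\,du\le1.\tag{6}$$

Duhamel's formula for the derivative of a matrix exponential gives
$$\big|\partial_\sigma\mathbb E[fS_\sigma\varphi]\big|=\Big|\int\mathbb E[f_u(\partial_\sigma\mathcal L_u)\varphi_u]\,du\Big|\le\frac\zeta2\int\langle|\nabla f_u|\,|\nabla\varphi_u|\rangle_u\,du.$$
The inequality holds because $\partial_\sigma q_u$ is symmetric and $|\partial_\sigma q_u|\le\zeta q_u$.

The logarithmic mean is at most the arithmetic mean, so $(\nabla f_u)^2\le\bar f_u\,\nabla f_u\nabla\ln f_u$. By Cauchy–Schwarz and (6), the right side above is at most $\frac\zeta2\sqrt{2\,\mathbb E[f\ln f]}$. Integrating over $\sigma$ proves (3). The inequality is preserved by averaging over pairs of schedules.

If $U=\{Z>\beta\}$ is nonempty, take $f=\mathbf 1_U/\Pr[U]$. Then (3) gives $\beta\le\zeta\sqrt{\ln(1/\Pr[U])}$, that is, $\Pr[U]\le e^{-\beta^2/\zeta^2}$. The same argument applies to $\{Z<-\beta\}$. ∎

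### Proof of Lemma 7

1. The curve $B_i(J,y)$ depends only on $y_{-J}$, and it is an average of curves $r_i^M(\cdot,y'_{-i})$. If $s$ is uniform, then so is $y'_{-i}$. Apply Jensen's inequality to the convex function $(d-\kappa)^+$.

2. A perturbation acts independently on the coordinates. Each one-coordinate transition probability lies in $[\beta/m,1]$.

3. Let $y$ be a $\beta$-perturbation of $s$. By (1), the difference between entries $b$ and $a$ of $r_i^{M^{\beta\beta}}(\cdot,s_{-i})$ equals
$$(1-\beta)^2\,\mathbb E_y\mathbb E_{J\ni i}[B_i(J,y)_b-B_i(J,y)_a].$$
For $a\le b$, this is at most $\kappa+\bar h_i(s)$.

4. Sample $O(p^{-2}\log(k/p))$ values of $y_{-J}$. For each of them, estimate all blurred curves to accuracy $p/8$, using $O(m^2p^{-2}\log(km/p))$ samples of (2). Average the resulting values of $(d-\kappa)^+$. By Hoeffding's inequality and a union bound, with probability at least $1-p^3$ each of the two levels of sampling contributes error at most $p/4$ for every $i\in J$. Since $m\le e^L$, the call bound follows. ∎

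### Two numerical facts

Since $4p\le e^{-L/2}$,
$$(4p)^\gamma\le e^{-4\ell}\le\beta^4.\tag{7}$$

Next, suppose that $u,u'\ge0$ are each at most $m/\beta$ times the other, and that $|\hat u-u|\le p$. Then $(\hat u+2p)/(u+2p)\in[1/2,3/2]$, and so
$$\big|\ln(\hat u+2p)^\gamma-\ln(u'+2p)^\gamma\big|\le\gamma\ln(2m/\beta)\le\zeta.\tag{8}$$

### Proof of Lemma 8

We have $T\le\beta^{-3}$, so Lemma 7(4) gives the call bound. We compare Algorithm 3 with two processes that are used only in the analysis.

*The clipped process.* Replace each estimate $\hat h_j$ by its nearest point in $[h_j(J,s)-p,\ h_j(J,s)+p]$. From any starting profile, the real and clipped processes can be coupled so that they agree except with probability at most $Tp^3\le\beta$. Once $n$, the sets $J$ and all estimation coins are fixed, both processes are schedules. In particular, both preserve the uniform distribution.

Start the clipped process from a uniform profile. Before each step, the state is uniform and independent of the new set $J$. By Lemma 7(1), concavity of $u\mapsto u^\gamma$ and (7), that step resamples a given agent with probability at most $(4p)^\gamma\le\beta^4$. Summed over the steps, this is at most $\beta$.

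The coupling error adds $\beta$, and the two final perturbations add $2\beta$. By (F), $M'$ is $4\beta$-close to $M$.

*The process blind to agent $i$.* Fix $i$, and use the rates
$$\tau_j^\circ(s)=\big(h_j(J,(1,s_{-i}))+2p\big)^\gamma,\qquad j\in J.$$
Let $M^\circ$ be the resulting rule. None of these rates depends on $s_i$. Hence, for $a\le b$, we can couple the runs from $(a,t_{-i})$ and $(b,t_{-i})$ so that they always agree outside coordinate $i$. They agree completely once $i$ has been resampled.

Let $s^n$ be the state after $n$ steps, and let $I_n$ indicate that $i$ has not been resampled in those steps. Recall that $\bar h_i$ does not depend on coordinate $i$. By Lemma 7(3),
$$r_i^{M^\circ}(b,t_{-i})-r_i^{M^\circ}(a,t_{-i})\le\kappa+\frac1T\sum_{n=0}^{T-1}\mathbb E[I_n\bar h_i(s^n)].\tag{9}$$

If $i\in J$, then $\tau_i^\circ(s)\ge h_i(J,s)$, because $h_i\le1$ and $\gamma\le1$. Also, $1-e^{-u}\ge u/2$ on $[0,1]$. So, given the first $n$ steps, the next step resamples $i$ with probability at least $\beta\bar h_i(s^n)/2$.

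Let the process run for $T$ steps. The first resampling of $i$ occurs at most once, and therefore
$$\frac\beta2\sum_{n=0}^{T-1}\mathbb E[I_n\bar h_i(s^n)]\le1.$$
With (9), this gives $D_i^{M^\circ}\le\kappa+2/(\beta T)\le\kappa+\beta$ at every profile.

*Comparison.* Fix $n$, the sets and the estimation coins. By Lemma 7(2) and (8), the clipped and blind schedules satisfy the hypothesis of Lemma 6. Apply that lemma with $\varphi=r_i^{M^{\beta\beta}}$, and average over the fixed choices.

Let $Z(t)$ be the difference between agent $i$'s normalized expected quantities in the two processes. Then $\Pr_t[|Z(t)|>\beta]\le2e^{-\beta^2/\zeta^2}$, and hence
$$\Pr_{t_{-i}}\Big[\max_a|Z(a,t_{-i})|>\beta\Big]\le2m\,e^{-\beta^2/\zeta^2}.$$
Outside this event, each entry of $r_i^{M'}(\cdot,t_{-i})$ is within $2\beta$ of the corresponding entry for $M^\circ$. Here one $\beta$ comes from clipping and one from $Z$. Thus $D_i^{M'}\le\kappa+5\beta$ outside the event. Substituting $\zeta=16\ell^2/L$ completes the proof. ∎

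### Proof of Lemma 9

*Calls.* To estimate $h(t)$, sample $\lceil2p^{-2}\ln(4/\beta)\rceil$ sets $J$ and apply Lemma 7(4) to each. Sampling the sets contributes error at most $p/2$, except with probability $\beta/2$. All the individual estimates are within $p/2$, except with probability $\beta/2$. This gives the accuracy required by Algorithm 4 within the stated number of calls.

*Closeness.* By Lemma 7(1), $\mathbb Eh\le k\cdot p/k=p$. So a uniform input is discarded with probability at most $\beta+(4p)^\gamma\le2\beta$. Since $M^{\beta\beta}$ is $2\beta$-close to $M$, the new rule is $4\beta$-close.

*Defects.* Fix $i$ and $t_{-i}$. Put $u=h(1,t_{-i})$ and $q=\min\{1,(u+2p)^\gamma\}$. Let $q_a$ be the probability that the input $(a,t_{-i})$ is discarded.

The function $h$ inherits the property in Lemma 7(2), and $y\mapsto\min\{1,e^y\}$ is $1$-Lipschitz. So (8) gives $|q_a-q|\le\zeta+\beta$ for every $a$.

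Replacing each $q_a$ by $q$ therefore changes the defect by at most $2(\zeta+\beta)$. After this replacement, the defect is $(1-q)D_i^{M^{\beta\beta}}(t_{-i})$.

A $\beta$-set contains $i$ with probability $\beta$, so $\bar h_i(1,t_{-i})\le u/\beta$. Moreover,
$$(1-q)u\le(1-u^\gamma)u\le\gamma u\ln(1/u)\le\gamma.$$
The hypothesis on $L$ gives $\gamma,\zeta\le\beta^2$. By Lemma 7(3), the defect is at most
$$\kappa+\gamma/\beta+2\zeta+2\beta\le\kappa+4\beta.\qquad∎$$

### Proof of Theorem 4

*Parameters.* Put $\beta_*=\theta/20$, $\ell_*=\ln(m/\beta_*)$ and $L_c=16\ell_*^2/\beta_*^2$.

Choose $L_{\min}=\mathrm{poly}(m/\theta)$ so large that every $L\ge L_{\min}$, with $\beta=L^{-1/5}$ and $\ell=\ln(m/\beta)$, satisfies
$$L\ge8\ell,\qquad L^{1/10}\ge2,\qquad\beta\le\beta_*/2,\qquad2m\exp\Big(-\frac{\beta^2L^2}{256\,\ell^4}\Big)\le e^{-L^{3/2}}.$$
This is possible because $\beta^2L^2=L^{8/5}$. Set
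$$L_*=\max\Big\{L_{\min},\ \frac{16\ell_*^2}{\beta_*}\sqrt{L_c+\ln(2mk)}\Big\}.$$

Taking $2/3$ powers of $L_*$ repeatedly gives a sequence $L_0,\dots,L_n=L_*$ with $L_{j+1}=L_j^{3/2}$ and $L_{\min}\le L_0<L_{\min}^{3/2}$. Here $n=O(\log\log L_*)$. The numbers $\beta_j=L_j^{-1/5}$ fall by a factor of at least $2$ at each step, so $\sum_j\beta_j\le\beta_*$.

*Construction.* Defects are at most $1$, so a bound on $\Pr[D_i>\kappa]$ also bounds $\mathbb E(D_i-\kappa)^+$. We proceed in four steps.

1. Apply Lemma 5 with $\beta_*$ and $p=e^{-L_0}$. The hypothesis of Lemma 8 now holds with $\kappa=0$ and $L=L_0$.
2. For $j=0,\dots,n-1$, apply Lemma 8 with $\beta_j$ and $L_j$. Each application raises $\kappa$ by $5\beta_j$ and establishes the hypothesis for $L_{j+1}$.
3. Apply Lemma 8 with $\beta_*$ and $L_*\ge8\ell_*$. This raises $\kappa$ by $5\beta_*$ and gives $\mathbb E(D_i-\kappa)^+\le e^{-L_c}/k$.
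4. Apply Lemma 9 with $\beta_*$ and $L_c$, and call the result $M^*$.

All defects of $M^*$ are at most $(5+5+4)\beta_*\le\theta$. The closeness errors sum to at most $(2+4+4+4)\beta_*\le\theta$. Each step returns a law produced by the preceding rule, so $M^*$ returns a law produced by $M$.

*Calls.* The call counts multiply. Step 1 contributes $\exp(e^{\mathrm{poly}(m/\theta)})$. Since $\sum_jL_j\le2L_*$, the other steps together contribute
$$e^{O(L_*+L_c)}(\log k)^{2n+4}=e^{O(L_*+L_c)},$$
where the equality uses $L_*\ge\sqrt{\ln k}$. Finally, $L_*+L_c\le\mathrm{poly}(m/\theta)\sqrt{\ln k}$. ∎
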